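# Limits of Inference under Social Pressure from Noisy Declarations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interacting Pólya urn model of Jadbabaie, Makur, Mossel, and Salhab, agents with fixed inherent opinions make public declarations under social pressure. It is known that an exact record of these declarations reveals every inherent opinion. We find sharp limits on inference when the declarations reach the observer through noisy binary channels. The network is finite, connected, and undirected with self-loops, and both it and the honesty parameter are known. The limits are governed by the spectral radius $\sigma$ of the agents' linearized response at equilibrium. With known channels, all opinions can be recovered unless the network approaches consensus with $\sigma<1/2$. In that case, the law of the observations is equivalent to that of independent coin tosses. With unknown, agent-specific channels, a second threshold appears. In the absence of consensus, a profile of opinions can be told from its exact opposite for all channels if and only if $\sigma\ge 3/4$. On the complete graph, the individual opinions of a non-unanimous population can be recovered for all channels if and only if $\sigma\ge3/4$. When the honesty parameter exceeds $3$, this confines recovery to a window around the onset of consensus, and for some channels even an infinite record does not determine the winner of a sufficiently close election.

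## I. Introduction

Much of the theory of opinion dynamics takes people at their word. Jadbabaie, Makur, Mossel, and Salhab [1] dropped this premise. In their model, each agent holds a hidden *inherent* opinion and repeatedly makes a *declaration*, which is pulled toward what the agent has heard. An honesty parameter $\gamma>1$ measures resistance to this pull. On the complete graph, they recovered the inherent opinions whenever the minority's share exceeds $1/(\gamma+1)$. Smaller minorities conform in the limit, and [1] suggested that estimation is then impossible. Tang, Adler, Ajorlou, and Jadbabaie [3] later showed that the increasingly rare dissents still suffice, on every connected network. Hence, with exact observations, there is no regime of impossibility.

However, the application that motivates [1] is forecasting an election from posts on social media, where declarations are not observed exactly. Posts have to be classified, and error rates differ among writers: one is sarcastic, another is guarded. This leads to the question: *What can be inferred about inherent opinions when the declared ones are observed with errors?*

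In this paper, we show that noise creates regimes of impossibility with sharp boundaries. One of them consists of very large majorities, as one might expect. When the error rates are unknown, another can lie in the middle of the range in which the estimator of [1] succeeds.

### A. Contributions

We fix a known, finite, connected, undirected network with self-loops, and a known $\gamma$. Each agent is observed through its own memoryless binary channel, with both error probabilities positive. Every profile of inherent opinions has an exponent $\sigma\in(0,1]$, defined in Lemma 1. Larger $\sigma$ means slower convergence to equilibrium.

1. With known channels, an explicit statistic recovers all opinions, except when the network approaches consensus with $\sigma<1/2$. In that case, the observations have the same null sets as independent coin tosses, however small the noise (Theorem 1).
2. With unknown channels, we characterize on every such network when a profile can be told from its opposite. The condition is $\sigma\ge1/2$ under consensus and $\sigma\ge3/4$ otherwise (Theorem 2). If $\gamma$ is large enough relative to the maximum degree, it fails for every profile (Corollary 1).
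3. On the complete graph with unknown channels, the individual opinions of a non-unanimous population can be recovered exactly when $\sigma\geq 3/4$. Below this threshold, even knowing the vote share does not suffice (Theorem 3).

All critical cases are included. The lower bounds apply to every estimator, because they exhibit different profiles whose infinite observation records have mutually absolutely continuous laws. In contributions 2 and 3, the positive results hold for all channels, while the lower bounds use explicitly matched pairs of channels.

### B. Related Literature

The closest works are [1]–[3], all of which assume exact observations. Tang *et al.* [2] found a Lyapunov function for the dynamics on undirected networks and a spectral criterion for consensus. In [3], they proved consistency of maximum likelihood estimation, allowing unknown and heterogeneous honesty parameters, and related the rate of consensus to an eigenvalue. The statistic in Theorem 1 is a debiased and reweighted form of their estimator. Our auxiliary Lemma 1 builds on [2], [3]. We prove it because the initial conditions there differ from those of [1], and because the critical cases need rates up to constant factors.

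Unknown, source-specific error rates were studied by Dawid and Skene [4]. The role of square summability in detecting a vanishing bias goes back to Kakutani [5], and was extended to dependent sequences in [6]. Dichotomies for coins whose biases follow a hidden process appear in [7], [8]. Janson and Mossel [9] showed that an eigenvalue governs reconstruction on trees from heavily corrupted observations. Our threshold $1/2$ is of this general kind.

The threshold $3/4$ has a different origin. The fluctuations of an urn change character at $\sigma=1/2$. This is also the transition of the elephant random walk, whose memory parameter happens to equal $3/4$ there [10]. Nothing changes in the leading-order dynamics at $\sigma=3/4$. The threshold arises from a cancellation specific to the Bradley-Terry-Luce (BTL) choice rule adopted in [1].

Our proofs also use stochastic approximation [11], a discretized normal approximation [12], and the idea of Dembo and Peres [13] that hypotheses separated by countable unions of closed sets admit eventually correct tests.

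### C. Notational Preliminaries

We write $\rho(\cdot)$ for spectral radius, $d_{TV}$ for total variation distance, and $\mathbf 0,\mathbf 1$ for constant vectors. Two laws are *equivalent* if they have the same null sets. The notation $x_n\asymp y_n$ means that $x_n/y_n$ is eventually bounded away from $0$ and $\infty$. Implied constants in almost sure (*a.s.*) statements may be random. The letters $C,c_0$ denote positive deterministic constants that may change from line to line.

### D. Outline

Section II describes the model. Sections III and IV treat known and unknown channels, respectively, and Section V concludes. The proofs are in the appendices.

## II. Formal Model and Goals

Let $\mathcal G$ be a connected undirected graph on $V=\{1,\dots,N\}$, $N\ge2$, with a self-loop at every vertex. Let $\mathcal N_v$ be the neighborhood of $v$, let $d_v=|\mathcal N_v|$, and let $W_{vu}=\mathbb 1\{u\in\mathcal N_v\}/d_v$. A *profile* is a vector $\phi\in\{0,1\}^V$ of inherent opinions. Its *opposite* is $\mathbf 1-\phi$, and its vote share is $\Phi=\frac1N\sum_v\phi_v$.

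In round $n\ge0$, agent $v$ declares $\psi_{v,n}\in\{0,1\}$. Put $S_n=\sum_{k<n}\psi_k$, $\beta_n=S_n/n$, and $s_{v,n}=\sum_{u\in\mathcal N_v}S_{u,n}$. In the model of [1], the declarations of round $n$ are independent given the past, and $\psi_{v,n}=1$ with probability
$$p_{v,n}=\frac{1+\gamma^{\phi_v}s_{v,n}}{2+\gamma^{\phi_v}s_{v,n}+\gamma^{1-\phi_v}(nd_v-s_{v,n})}.\tag{1}$$
With $\gamma_v=\gamma^{2\phi_v-1}$, define
$$f_v(\mu)=\frac{\gamma_v\mu}{1+(\gamma_v-1)\mu},\qquad F_v(\beta)=f_v((W\beta)_v).\tag{2}$$
On $[0,1]$ we have $f_v'\ge1/\gamma$. Moreover, $f_v''>0$ if $\phi_v=0$, and $f_v''<0$ if $\phi_v=1$. We extend $f_v$ smoothly to $\mathbb R$ with bounded derivatives. Uniformly over histories,
$$p_n=F(\beta_n)+O(1/n),\qquad p_{v,n}\asymp(1+s_{v,n})/n.\tag{3}$$

The observer sees only bits $Y_{v,n}$. Given all the declarations, these are independent with
$$\mathbb P(Y_{v,n}=1\mid\psi)=a_v+c_v\psi_{v,n},\qquad 0<a_v<a_v+c_v<1.\tag{4}$$
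We call any $(a,c)$ satisfying these inequalities a *channel*. The noise does not affect the agents. Since $c_v>0$, every observation is positively correlated with the underlying declaration, so the labels $0$ and $1$ cannot simply be exchanged. Let $\mathbb P_{\phi,a,c}$ be the law of the whole sequence $Y$.

**Definition 1 (Learnability and Confounding).** A function $\tau(\phi)$ is *learnable* on a class of profiles if there are estimators $h_n(Y_0,\dots,Y_{n-1})$ with the following property. For every $\phi$ in the class and every channel, *a.s.* $h_n=\tau(\phi)$ for all large $n$. The estimators may use $\mathcal G$ and $\gamma$, but not the channel. Profiles $\phi,\tilde\phi$ are *confounded* if $\mathbb P_{\phi,a,c}$ and $\mathbb P_{\tilde\phi,\tilde a,\tilde c}$ are equivalent for some channels.

An estimator that converges to $\phi$ *a.s.* under one of two equivalent laws also converges to $\phi$ *a.s.* under the other. Thus confounding rules out learning.

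Our goal is to locate the boundary between these two notions. It is expressed through the exponent in the next lemma.

**Lemma 1 (Long-Run Behavior).** *For every profile, $\beta_n$ converges a.s. to a deterministic fixed point $\beta^*$ of $F$. Put*
$$x_n=\beta_n-\beta^*,\quad \mu^*=W\beta^*,\quad \lambda_v=f_v'(\mu_v^*),\quad J=\operatorname{diag}(\lambda)W,\quad\sigma=\rho(J),$$
*and let $r>0$ be a right Perron eigenvector of $J$. The following hold a.s.:*

1. *If $\rho(DF(\mathbf 0))\le1$, then $\beta^*=\mathbf 0$, and if $\rho(DF(\mathbf 1))\le1$, then $\beta^*=\mathbf 1$. We call these cases* consensus. *Otherwise, $\beta^*$ is the unique fixed point in $(0,1)^V$. We call this case* coexistence.
2. *Under consensus, $|x_{v,n}|=n^{\sigma-1+o(1)}$ for all $v$. If $\sigma<1$, then $|x_{v,n}|\asymp n^{\sigma-1}$.*
3. *Under coexistence, $\sigma<1$, and $x_n=o(n^{-\kappa})$ for all $\kappa<\min(1-\sigma,\frac12)$. If $\sigma>\frac12$, then $n^{1-\sigma}x_n\to Zr$ for a random scalar $Z\neq0$.*

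Lemma 1 is proved in Appendix A. By symmetry, the opposite profile has limit $\mathbf 1-\beta^*$ and the same $\lambda$, $J$, and $\sigma$.

## III. Analysis of Known Channels

If the channel is known, the observer can form
$$\hat\psi_{v,n}=\frac{Y_{v,n}-a_v}{c_v},\qquad\hat\beta_n=\frac1n\sum_{k<n}\hat\psi_k.$$
The next lemma shows that, with weights $k^{-1/2}$, the accumulated errors are $o(\log n)$. Therefore, a persistent signal of size $k^{-1/2}$ remains visible.

**Lemma 2 (Accumulated Noise).** *For every profile and channel, a.s. $\hat\beta_n-\beta_n=O(\sqrt{\log n/n})$, and each of the sums*
$$\sum_{k=1}^n\frac{\hat\psi_k-F(\beta_k)}{\sqrt k},\qquad\sum_{k=1}^n\frac{\hat\beta_k-\beta_k}{\sqrt k},\qquad\sum_{k=1}^n\frac{F(\hat\beta_k)-F(\beta_k)}{\sqrt k}$$
*is $O((\log n)^{2/3})$.*

Lemma 2 is proved in Appendix B. Now consider the statistic
$$T_{v,n}=\sum_{k=1}^n\frac{\hat\psi_{v,k}-(W\hat\beta_k)_v}{\sqrt k}.\tag{5}$$

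**Theorem 1 (Known Channels).** *For every channel, the following hold:*

1. *Under coexistence, and under consensus with $\sigma\ge\frac12$, a.s. $\mathbb 1\{T_{v,n}>0\}=\phi_v$ for all $v$ and all large $n$.*
2. *Under consensus with $\sigma<\frac12$, the law $\mathbb P_{\phi,a,c}$ is equivalent to the law of independent $\mathsf{Ber}(a_v+c_v\beta^*_v)$ variables. In particular, all such profiles with the same consensus value have equivalent laws.*

Theorem 1 is established in Appendix C. If all agents share the same $(a_v,c_v)$, the sign of (5) can be computed without knowing it. The difficulty in the next section therefore comes from differences between the agents' channels.

## IV. Analysis of Unknown Channels

We begin with an informal explanation. An unknown offset $a_v$ hides the long-run frequency $\beta_v^*$, which leaves the observer two clues. The first is how strongly $Y_v$ *responds* to fluctuations in the pressure on $v$. This is measured by $c_v\lambda_v$. The second is how well $Y_v$ *predicts* the later behavior of the network. This is measured by $\operatorname{Cov}(Y_{v},\psi_{v})\approx c_v\beta_v^*(1-\beta_v^*)$.

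One might hope to eliminate $c_v$ by taking their ratio. But under coexistence, the BTL rule (2) gives
$$\lambda_v=\frac{\beta_v^*(1-\beta_v^*)}{\mu_v^*(1-\mu_v^*)},\tag{6}$$
so the ratio reveals only $\mu_v^*(1-\mu_v^*)$. What remains is the curvature of $f_v$, whose sign determines $\phi_v$. For $\sigma>\frac12$, curvature produces a signal of size $n^{2\sigma-2}$, and $\sum_n n^{4\sigma-4}$ diverges exactly when $\sigma\ge\frac34$.

The next proposition, which is our main technical result, shows that there is no other clue. We say that channels $(a,c)$ for $\phi$ and $(\tilde a,\tilde c)$ for $\tilde\phi$ are *matched* if
$$\tilde c_v\tilde\lambda_v=c_v\lambda_v,\qquad\tilde a_v+\tilde c_v\tilde\beta_v^*=a_v+c_v\beta_v^*\qquad\text{for all }v,\tag{7}$$
where tildes mark quantities belonging to $\tilde\phi$. Matched channels always exist: take $c_v$ small and $a_v=\frac12-c_v\beta^*_v$. The channels that admit a match form an open set.

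**Proposition 1 (Equivalence below 3/4).** *Suppose that $\sigma<\frac34$ and that one of the following holds:*

*(i) $\phi$ leads to coexistence and $\tilde\phi=\mathbf 1-\phi$;*

*(ii) $\mathcal G$ is complete and $\tilde\phi$ is a permutation of $\phi$.*

*Then $\mathbb P_{\phi,a,c}$ and $\mathbb P_{\tilde\phi,\tilde a,\tilde c}$ are equivalent for all matched channels.*

Proposition 1 is proved in Appendix D. The hidden declarations under the two profiles behave very differently, so their laws cannot be compared directly. Instead, we couple the observations in every round, and couple the centered urn contents only along a sparse sequence of times.

Call a profile *legible* if it leads to consensus with $\sigma\ge\frac12$, or to coexistence with $\sigma\ge\frac34$.

**Theorem 2 (A Profile and Its Opposite).** *If $\phi$ is legible, then the profile is learnable on $\{\phi,\mathbf 1-\phi\}$. Otherwise, $\phi$ and $\mathbf 1-\phi$ are confounded.*

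In the second case, not even one agent's opinion is learnable on this pair. Honesty can make matters worse, since an agent who hardly reacts to pressure gives the observer no means of calibration.

**Corollary 1 (Effect of Honesty).** *Let $\Delta=\max_vd_v$. If $\gamma\le\frac43$, every profile is legible. If $\gamma>\frac43\Delta^2$, every profile is confounded with its opposite.*

Finally, we return to the complete graph studied in [1]. Let $\Phi_-=\min(\Phi,1-\Phi)$ be the minority's share.

**Theorem 3 (Complete Graph).** *If $\mathcal G$ is complete, the following hold:*

1. *Consensus occurs if and only if $\Phi_-\le\frac1{\gamma+1}$, and*
$$\sigma=\begin{cases}\gamma\Phi_-+\dfrac{1-\Phi_-}{\gamma},&\Phi_-\le\frac1{\gamma+1},\\[2mm]\dfrac{\gamma}{(\gamma+1)^2\,\Phi(1-\Phi)},&\Phi_->\frac1{\gamma+1}.\end{cases}\tag{8}$$
2. *The whole profile is learnable on the class $\{\sigma\ge\frac34\}$, which is given by*
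$$\Phi_-\ge\frac{3\gamma-4}{4(\gamma^2-1)}\quad\text{and}\quad\Phi(1-\Phi)\le\frac{4\gamma}{3(\gamma+1)^2}.\tag{9}$$
3. *The vote share $\Phi$ is learnable on the class of all legible profiles.*
4. *A profile with $\sigma<\frac34$ is confounded with each of its permutations.*

Theorems 2 and 3 are proved in Appendix E, and Corollary 1 in Appendix F.

The exponent (8) peaks at the threshold $1/(\gamma+1)$ of [1], and (9) is a window around this point. For $\gamma>3$, the window excludes balanced populations. For $\gamma=4$, the regimes are as follows.

| Minority share | What is learnable with unknown channels |
|---|---|
| $\Phi_-<1/15$ | Not even which opinion has the majority |
| $1/15\le\Phi_-<2/15$ | The vote share, but not who holds which opinion |
| $2/15\le\Phi_-\le0.3085\ldots$ | Every opinion |
| $0.3085\ldots<\Phi_-<1/2$ | Not even which opinion has the majority |

For instance, take $\gamma=4$ and five agents, three of whom hold opinion $1$. Then $\sigma=\frac23$, and $\beta_v^*$ equals $\frac89$ for these three and $\frac13$ for the other two. Let $c_v=\frac12$ for everyone, with offsets $\frac1{18}$ and $\frac13$ for the two groups. Reversing all five opinions and changing the offsets to $\frac49$ and $\frac16$ gives an equivalent law. In contrast, a four-to-one split has $\sigma=1$, and all five opinions are learnable.

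## V. Conclusion and Future Work

We have shown that the universal recovery guarantee for exact declarations does not survive observation noise, and that it breaks down at $\sigma=\frac12$ and $\sigma=\frac34$. Our results concern a fixed network and an unlimited number of rounds. The estimators for unknown channels come with no bound on their running time or rate of convergence. Also, while the lower bound in Theorem 1 holds for arbitrarily small noise, the matched channels in Proposition 1 generally have substantial error rates.

Two questions seem natural. The first is whether the whole profile is learnable on $\{\sigma\ge\frac34\}$ for every connected network. Outside the complete graph, we have only separated a profile from its opposite. The second is how the thresholds change for choice rules that do not satisfy (6).

## Appendix A: Proof of Lemma 1

By (3),
$$\beta_{n+1}=\beta_n+\frac{F(\beta_n)-\beta_n+\xi_n+O(1/n)}{n+1},\qquad \xi_n=\psi_n-p_n,\tag{10}$$
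where the $\xi_n$ are bounded martingale differences.

**Parts 1 and 2:** We first find the fixed points. By connectivity, a fixed point with a coordinate in $\{0,1\}$ is $\mathbf 0$ or $\mathbf 1$. An interior fixed point is not a constant vector, because $f_v(\mu)\ne\mu$ on $(0,1)$.

In the coordinates $\log(\beta_v/(1-\beta_v))$, the Jacobian of $F$ has entries
$$\frac{W_{vu}\,\beta_u(1-\beta_u)}{\mu_v(1-\mu_v)},\qquad \mu=W\beta.$$
This matrix is irreducible. By concavity of $t(1-t)$, its row sums are at most $1$, and some row sum is less than $1$ if $\beta$ is not constant. The difference of two interior fixed points, in these coordinates, is fixed by the average of this matrix along the segment between them. That average has spectral radius less than $1$. Hence there is at most one interior fixed point, and $\rho(DF)<1$ there.

Next, consider the Lyapunov function of [2],
$$\sum_vd_v\int_0^{\beta_v}f_v^{-1}(t)\,dt-\frac12\sum_v\sum_{u\in\mathcal N_v}\beta_u\beta_v.$$
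Its $v$th partial derivative is $d_v(f_v^{-1}(\beta_v)-(W\beta)_v)$, which has the sign of $\beta_v-F_v(\beta)$. A bounded recursion of the form (10), whose mean field has a strict Lyapunov function and finitely many equilibria, converges *a.s.* to an equilibrium [11, Section 4 and Corollary 6.6]. So $\beta_n$ converges to a fixed point.

Let $\Gamma=\operatorname{diag}(\gamma_v)$. Then $DF(\mathbf 0)=\Gamma W$ and $DF(\mathbf 1)=\Gamma^{-1}W$. Denote their spectral radii by $\sigma_0$ and $\sigma_1$. We claim that at most one of the statements "$\sigma_0\le1$", "$\sigma_1\le1$", and "an interior fixed point exists" is true.

At an interior fixed point, the odds $o_v=\beta_v/(1-\beta_v)$ satisfy $o\le\Gamma Wo$ by Jensen's inequality, strictly in some coordinate. Thus $\sigma_0>1$, and likewise $\sigma_1>1$. Suppose instead that $\sigma_0,\sigma_1\le1$. Take positive vectors $y,z$ with $\Gamma Wy\le y$ and $\Gamma^{-1}Wz\le z$. Coordinatewise,
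$$W\sqrt{yz}\le\sqrt{(Wy)(Wz)}\le\sqrt{yz}.$$
By the minimum principle, $\sqrt{yz}$ is constant. Equality in the Cauchy-Schwarz inequality then makes $y/z$ constant on each neighborhood, and hence on $V$. So $y$ and $z$ are constant, and both $\gamma_v\le1$ and $\gamma_v^{-1}\le1$. This contradiction proves the claim.

Now let $\ell>0$ be a left Perron eigenvector of $\Gamma W$, and put $L_n=1+\ell\cdot S_n$. Since $\sum_kp_{v,k}=\infty$, Lévy's extension of the Borel-Cantelli lemma gives
$$S_{v,n}\sim\sum_{k<n}p_{v,k}\to\infty.\tag{11}$$
The increments $\ell\cdot\psi_k$ of $L_k$ are bounded and nonnegative, so $\sum_k\ell\cdot\psi_k/L_k^2\le C$. It follows that $\log L_n-\sum_{k<n}\ell\cdot\psi_k/L_k$ converges, and that the martingale $\sum_{k<n}\ell\cdot\xi_k/L_k$ is bounded in $L^2$. By (3),
$$\log L_n=\sum_{k=1}^{n-1}\frac{\sigma_0+O(\|\beta_k\|+1/L_k)}{k}+(\text{a convergent sequence}).$$
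On the event $\beta_n\to\mathbf 0$, this gives $L_n=n^{\sigma_0+o(1)}$, which forces $\sigma_0\le1$. Together with symmetry and the claim, this proves Part 1.

If $\sigma_0<1$, the error terms in the last sum are summable, so $L_n\asymp n^{\sigma_0}$. By (3) and (11), eventually $S_{v,n}\ge c_0S_{u,\lfloor n/2\rfloor}$ for all $u\in\mathcal N_v$. Iterating gives $S_{v,n}\ge c_0L_{\lfloor n/2^N\rfloor}$ for large $n$. Since also $S_{v,n}\le CL_n$, Part 2 follows.

**Part 3:** We have seen that $\sigma<1$. The matrix $J$ is self-adjoint for the inner product with weights $d_v/\lambda_v$, whose norm we use below.

We need a standard estimate. Suppose that
$$y_{n+1}=y_n+\frac{(B-I)y_n+e_n+\xi'_n}{n+1},$$
where $B$ is self-adjoint with largest eigenvalue $\theta<1$, and the $\xi_n'$ are bounded martingale differences. If $0<\kappa<\min(1-\theta,\frac12)$ and $e_n=o(\|y_n\|)+o(n^{-\kappa})$, then $y_n=o(n^{-\kappa})$. Indeed, the tail $t_n=\sum_{k\ge n}(k+1)^{\kappa-1}\xi'_k$ tends to $0$ *a.s.* The vector $z_n=n^\kappa y_n+t_n$ satisfies $\|z_{n+1}\|\le(1-c_0/n)\|z_n\|+o(1/n)$, so $z_n\to0$.

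Applied to (10), the estimate gives the stated bound on $x_n$. Now suppose $\sigma>\frac12$, and fix $\kappa\in(\frac{1-\sigma}2,1-\sigma)$. Apply the estimate to the component of $x_n$ orthogonal to $r$. For this component, $\theta<\sigma$ and $e_n=O(n^{-2\kappa})$, so it is $o(n^{\sigma-1})$. It remains to study $\ell\cdot x_n$, where $\ell$ is now the left Perron eigenvector of $J$ with $\ell\cdot r=1$.

Put $b(x)=F(\beta^*+x)-\beta^*-x$, and fix an integer $R\ge1/\kappa$. There is a polynomial $\zeta(x)=\ell\cdot x+O(\|x\|^2)$ with
$$\nabla\zeta\cdot b=(\sigma-1)\zeta+O(\|x\|^R).$$
To construct it, solve degree by degree in eigencoordinates of $J$. This is possible because $P\mapsto\nabla P\cdot(J-I)x-(\sigma-1)P$ multiplies each monomial of degree $i\ge2$ by a number at most $(i-1)(\sigma-1)<0$.

Let $g_n=\prod_{k=1}^n(1-\frac{1-\sigma}k)^{-1}\sim c_0n^{1-\sigma}$ and $U_n=g_n\zeta(x_n)$. Whenever $\|x_n\|\le n^{-\kappa}$, Taylor expansion gives
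$$U_{n+1}-U_n=D_n+O(n^{-1-\sigma}),\qquad D_n=\frac{g_{n+1}}{n+1}\nabla\zeta(x_n)\cdot\xi_n,$$
with a deterministic implied constant. Since $|D_n|\le Cn^{-\sigma}$, the sequence $U_n$ converges to some $U_\infty$. Since $g_n\|x_n\|^2\to0$, also $g_n\,\ell\cdot x_n\to U_\infty$.

To show that $U_\infty\ne0$, we use anti-concentration, as in proofs of non-convergence to unstable points [14]. Fix $m_0$, and let $E$ be the event that $U_\infty=0$ and $\|x_k\|\le k^{-\kappa}$ for all $k\ge m_0$. Take a large $m\geq m_0$. From the first $k\ge m$ at which this bound fails, replace $D_k$ by independent fair signs times $k^{-\sigma}$. Let $\Xi$ be the sum over $k\ge m$ of the modified increments.

Each of these increments has conditional variance at least $c_0k^{-2\sigma}$. Thus, given the history $\mathcal F_m$ before round $m$, the variable $\Xi$ is centered with variance at least $c_0m^{1-2\sigma}$. By Burkholder's inequality, its fourth moment is at most $Cm^{2-4\sigma}$. The Paley-Zygmund inequality, applied to $(U_m+\Xi)^2$, gives
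$$\mathbb P\big(|U_m+\Xi|\ge c_0m^{1/2-\sigma}\,\big|\,\mathcal F_m\big)\ge c_0.$$
On $E$, we have $|U_m+\Xi|\le Cm^{-\sigma}$. Hence $\mathbb P(E\mid\mathcal F_m)\le1-c_0$ for all large $m$, and Lévy's zero-one law gives $\mathbb P(E)=0$. A union over $m_0$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

The vectors $\hat\psi_k-p_k$ are bounded martingale differences, so $\sum_{k\ge2}k^{-1/2}(\log k)^{-2/3}(\hat\psi_k-p_k)$ converges. Kronecker's lemma and (3) give the bound on the first sum.

Now condition on all the declarations. The vectors $\eta_k=\hat\psi_k-\psi_k$ are then independent, centered, and bounded. Let $M_n=\sum_{k<n}\eta_k=n(\hat\beta_n-\beta_n)$. Hoeffding's inequality and the Borel-Cantelli lemma give $M_n=O(\sqrt{n\log n})$.

Let $B_k$ be uniformly bounded matrices determined by the declarations. In $\sum_{k\le n}k^{-3/2}B_kM_k$, the coefficient of $\eta_j$ is $O((j+1)^{-1/2})$. So this sum exceeds $(\log n)^{2/3}$ in norm with probability at most $C\exp(-c_0(\log n)^{1/3})$, which is summable along powers of two. Between consecutive powers of two, the sum changes by $O(\sqrt{\log n})$. Hence it is $O((\log n)^{2/3})$ *a.s.*

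Taking $B_k=I$ bounds the second sum. Taking $B_k=DF(\beta_k)$ bounds the third, because the Taylor remainders contribute $O(\sum_kk^{-3/2}\log k)=O(1)$. ∎

## Appendix C: Proof of Theorem 1

**Part 1:** Let $\mu_{v,k}=(W\beta_k)_v$. By Lemma 2,
$$T_{v,n}=\sum_{k=1}^n\frac1{\sqrt k}\cdot\frac{(\gamma_v-1)\mu_{v,k}(1-\mu_{v,k})}{1+(\gamma_v-1)\mu_{v,k}}+O((\log n)^{2/3}).$$
By Lemma 1, $\liminf_k\sqrt k\,\mu_{v,k}(1-\mu_{v,k})>0$. So the sum has the sign of $\gamma_v-1$ and is at least of order $\log n$ in absolute value.

**Part 2:** By symmetry, assume $\beta^*=\mathbf 0$. Let $\Pi$ be the product law in the statement. By Lemma 1 and (3), $p_n=O(n^{\sigma-1})$ *a.s.* Consider the process in which $p_{v,n}$ is replaced by $\min(p_{v,n},K(n+1)^{\sigma-1})$. Driven by the same randomness, it agrees with the original process forever with probability tending to $1$ as $K\to\infty$.

List the observations by round, and by agent within each round. In the truncated process, the conditional probability that $Y_{v,n}=1$ given the earlier observations is within $K(n+1)^{\sigma-1}$ of $a_v$. We use the bound
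$$D_{KL}(\mathsf{Ber}(p)\,\|\,\mathsf{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}.\tag{12}$$
By the chain rule, the truncated observation law has relative entropy at most $CK^2\sum_{n\geq 1}n^{2\sigma-2}<\infty$ with respect to $\Pi$, so it is absolutely continuous. Letting $K\to\infty$ gives $\mathbb P_{\phi,a,c}\ll\Pi$.

By (4), flipping any one observation changes each of these two laws by a bounded factor. So the set on which $d\mathbb P_{\phi,a,c}/d\Pi$ vanishes is invariant under finitely many flips, up to $\Pi$-null sets. By Kolmogorov's zero-one law, its $\Pi$-measure is $0$ or $1$. The density integrates to $1$, so this measure is $0$. ∎

## Appendix D: Proof of Proposition 1

### A. Preliminary Definitions

Under consensus with $\sigma<\frac12$, the result follows from Theorem 1 and (7). In the remaining consensus cases, we may assume $\beta^*=\mathbf 0$, by complementing opinions, declarations, and observations together.

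Under consensus, put $\kappa=1-\sigma$. Under coexistence, fix $\kappa\in(\frac14,\min(1-\sigma,\frac12))$. In both cases, $\frac14<\kappa\le\frac12$. Let $\eta=\min(2\kappa-\frac12,\frac18)$, fix an integer $\alpha>1/\eta$, and put $n_j=j^\alpha$. *Block $j$* consists of the rounds $n_j\le k<n_{j+1}$. When discussing one block, we write
$$m=n_j,\qquad L=n_{j+1}-n_j\asymp m/j,\qquad\epsilon=m^{-\kappa}.$$
We put $w=1$ under coexistence and $w=\epsilon$ under consensus. Note that $1/m\le\epsilon^2$.

Partition $V$ into *cells*: singletons in case (i), and the single cell $V$ in case (ii). Let $X_n$ and $X^*$ be the vectors of cell sums of $S_n$ and $\beta^*$. By (1), $p_{v,k}$ is a function $p_v(k,X_k)$. This function is defined for real arguments and is $C/k$-Lipschitz. Call $X_m$ *$K$-regular* if
$$\|X_m-mX^*\|_\infty\le Km\epsilon\ \ \text{(coexistence)},\qquad m\epsilon/K\le X_m\le Km\epsilon\ \ \text{(consensus)}.$$
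Let $R_{K,i}$ be the event that $X_{n_j}$ is $K$-regular for all $j\ge i$. By Lemma 1, the union of these events has probability one. Below, $j$ is large, and constants are deterministic but may depend on $K$.

Let $P$ be the joint law of declarations and observations. Define a second law $Q$ by switching off feedback within each block. At the start of the block, set $\bar X_m=X_m$. Recursively, set $\bar p_{v,k}=p_v(k,\bar X_k)$, and obtain $\bar X_{k+1}$ by adding the cell sums of $\bar p_k$ to $\bar X_k$. Under $Q$, given the history before the block, its declarations are independent $\mathsf{Ber}(\bar p_{v,k})$ variables. The observations still follow (4).

Suppose that $X_m$ is $K$-regular. The increments of $e_k=\bar X_k-kX^*$ are $O((1+\|e_k\|)/k)$. Hence, throughout the block,
$$e_k=O(m\epsilon),\qquad\bar p_{v,k}(1-\bar p_{v,k})\asymp w.\tag{13}$$

### B. Removing Feedback within Blocks

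We show that $P$ and $Q$ are equivalent on each $R_{K,i}$. Put
$$\Lambda=\sum_{v,k}\frac{(p_{v,k}-\bar p_{v,k})^2}{\min\{p_{v,k}(1-p_{v,k}),\ \bar p_{v,k}(1-\bar p_{v,k})\}}.$$
The two laws are equivalent on $\{\Lambda<\infty\}$, which is a form of the criterion in [6]. To verify this, follow the transitions of $P$ until the predictable partial sums of $\Lambda$ would exceed a level $t$, and follow those of $Q$ thereafter. By (12), the resulting law has relative entropy at most $t$ with respect to $Q$. It agrees with $P$ on $\{\Lambda\le t\}$. The same argument applies with $P$ and $Q$ exchanged.

Now condition on a history for which $X_m$ is $K$-regular. Throughout the block, $p_{v,k}(1-p_{v,k})\ge c_0w$, because $X_k/k$ moves by $O(L/m)=o(1)$ and $X_k$ is nondecreasing. Also, $\mathbb E[p_{v,k}]\le Cw$ under $P$. Under consensus, this follows from $p_{v,k}\le C(1+X_k)/k$ and Grönwall's inequality.

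Under $Q$, the process $X_k-\bar X_k$ is a martingale with second moment $O(Lw)$. Under $P$, it is such a martingale plus a drift of size at most $(CL/m)\max_k\|X_k-\bar X_k\|$. In either case, Doob's inequality gives $\mathbb E\max_k\|X_k-\bar X_k\|^2\le CLw$. So the expected contribution of the block to $\Lambda$ is at most
$$CL\cdot\frac{Lw}{m^2}\cdot\frac1w=O(j^{-2}).$$
Summing over the blocks that start from $K$-regular states shows that $\Lambda<\infty$ on $R_{K,i}$, both $P$-*a.s.* and $Q$-*a.s.* The same conclusion holds for the corresponding laws $\tilde P,\tilde Q$ of $\tilde\phi$.

### C. Comparing One Block

Let $z_n=\lfloor n(\tilde X^*-X^*)\rfloor$, taken coordinatewise. In case (ii), $z_n=0$. Start $Q$ from a $K$-regular $X_m$, and start $\tilde Q$ from $\tilde X_m=X_m+z_m$, which is $(K+1)$-regular. Let $Y^{(j)}$ denote the observations in block $j$. We prove that
$$d_{TV}\Big(\big(Y^{(j)},X_{m+L}+z_{m+L}\big),\ \big(\tilde Y^{(j)},\tilde X_{m+L}\big)\Big)\le Cm^{-\eta}.\tag{14}$$

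In this subsection, we drop the bars and usually the indices $v,k$. By (13), the neighborhood frequency of $v$ along the deterministic path is $\mu_v^*+\delta$ with $\delta=O(\epsilon)$. Thus
$$p=\beta_v^*+\lambda_v\delta+O(\epsilon^2),\qquad\tilde p=\tilde\beta_v^*+\tilde\lambda_v\tilde\delta+O(\epsilon^2).$$
In case (ii), the two deterministic paths coincide, so $\tilde\delta=\delta$ and $\sum_v\tilde p=\sum_vp$. In case (i), both $e_k$ and $\tilde e_k$ satisfy $e_{k+1}=e_k+Je_k/k+O(\epsilon^2)$, and they start within $O(1)$ of each other. Hence $\tilde e_k-e_k=O(m\epsilon^2)$ and $\tilde\delta=\delta+O(\epsilon^2)$.

Put $q=a_v+c_vp$, which is bounded away from $0$ and $1$. For each cell $\mathcal C$ and each round, we have
$$\tilde q-q=O(\epsilon^2),\tag{15}$$
$$\tilde c_v\tilde p(1-\tilde p)-c_vp(1-p)=O(w\epsilon),\tag{16}$$
$$\sum_{v\in\mathcal C}(\tilde p-p)=\tilde X^*_{\mathcal C}-X^*_{\mathcal C}+O(w\epsilon^2),\tag{17}$$
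$$\sum_{v\in\mathcal C}\big[\tilde p(1-\tilde p)-p(1-p)\big]=O(w\epsilon).\tag{18}$$
These estimates are justified as follows.

- Estimate (15) follows from (7).
- Under coexistence, (16) follows from (6) and (7), because $\tilde\mu_v^*(1-\tilde\mu_v^*)=\mu_v^*(1-\mu_v^*)$. Under consensus, both terms equal $c_v\lambda_v\delta+O(\epsilon^2)$.
- Estimate (17) holds without error in case (ii). In case (i), it follows from $\tilde\lambda=\lambda$.
- Under coexistence, (18) holds because the cell sums of $\beta_v^*(1-\beta_v^*)$ agree. Under consensus, it holds because $\sum_v\tilde p=\sum_vp$ and the squares are $O(\epsilon^2)$.

The observations in the block are independent $\mathsf{Ber}(q)$ variables. By (12), (15), and Pinsker's inequality,
$$d_{TV}(Y^{(j)},\tilde Y^{(j)})\le C\sqrt L\,\epsilon^2.\tag{19}$$
Given that these observations take the values $y$, the declarations remain independent, with means
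$$\pi=p+g\,(y-q),\qquad g=\frac{c_vp(1-p)}{q(1-q)}.$$
The likelihood ratios of the channel are bounded, so $\pi(1-\pi)\asymp w$ for both values of $y$. Moreover, $g=O(w)$, and (15) and (16) give $\tilde g-g=O(w\epsilon)$.

Fix a cell $\mathcal C$. Given $y$, its increment over the block has mean $M=\sum\pi$ and variance $D=\sum\pi(1-\pi)\asymp Lw$, where the sums run over its agents and the rounds of the block. Define $\tilde M$ and $\tilde D$ using the same $y$, and draw $y$ from the law of $Y^{(j)}$. Then
$$\tilde M-M=\sum(\tilde p-p)+\sum(\tilde g-g)(y-q)+\sum\tilde g\,(q-\tilde q).$$
The middle sum has independent centered terms. Hence (15) and (17) give
$$\mathbb E\big|\tilde M-M-(z_{m+L}-z_m)_{\mathcal C}\big|\le C\big(1+Lw\epsilon^2+\sqrt L\,w\epsilon\big).\tag{20}$$
For the variances, we have
$$\mathbb E[\pi(1-\pi)]=p(1-p)-g^2q(1-q).$$
The same formula holds with tildes up to an error $O(w\epsilon^2)$, since $y$ has mean $q$ rather than $\tilde q$. Both $D$ and $\tilde D$ have standard deviation $O(w\sqrt L)$. So (18) gives
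$$\mathbb E|\tilde D-D|\le C\big(Lw\epsilon+w\sqrt L\big).\tag{21}$$

We now use [12, Theorem 7.1]: a sum of independent Bernoulli variables with total mean $M$ and variance $D$ is within total variation distance $C/\sqrt D$ of a normal variable with the same mean and variance, rounded to the nearest integer. Here $C$ is an absolute constant. Rounding commutes with integer shifts. Also, two normal laws with means $M_1,M_2$ and comparable variances $D_1,D_2$ are within distance $C(|M_1-M_2|/\sqrt{D_1}+|D_1-D_2|/D_1)$.

The cells are conditionally independent given $y$. Therefore (19)–(21) bound the left side of (14) by
$$C\big(\sqrt L\,\epsilon^2+\epsilon+(Lw)^{-1/2}\big).$$
Since $m^{3/4}\le L\le m$ and $w\ge m^{-1/2}$, this is $O(m^{1/2-2\kappa}+m^{-1/8})$. This proves (14).

### D. Completing the Proof

Let $A$ be a measurable set of observation sequences with $P(Y\in A)>0$. For some $K$ and $i$, the event $E=\{Y\in A\}\cap R_{K,i}$ has positive $P$-probability. By Subsection B, it has positive $Q$-probability. By Lévy's zero-one law, there are arbitrarily large $j_0\geq i$ and histories $h$ of the rounds before $n_{j_0}$ such that $Q(E\mid h)>\frac12$. In particular, $h$ ends in a $K$-regular state.

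Choose a history $\tilde h$ with the same observations as $h$ and with $\tilde X_{n_{j_0}}=X_{n_{j_0}}+z_{n_{j_0}}$. For large $j_0$, regularity ensures that these counts are feasible. Every finite history has positive probability, so $\tilde Q(\tilde h)>0$.

Under $Q$, the law of a block depends on the past only through its starting state, and likewise under $\tilde Q$. So we can couple the continuations of $h$ and $\tilde h$ block by block, using (14) for as long as the coupling has succeeded and the state is $K$-regular. The probability that one of these attempts fails is at most $C\sum_{j\ge j_0}j^{-\alpha\eta}$, which is below $\frac12$ for large $j_0$.

Thus, with positive probability, $E$ occurs and no attempt fails. On this event, $\tilde Y=Y\in A$ and $\tilde R_{K+1,j_0}$ occurs. Applying Subsection B to $\tilde\phi$ gives $\tilde P(\tilde Y\in A)>0$. The roles of the two profiles are symmetric, so their observation laws are equivalent. ∎

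## Appendix E: Proofs of Theorems 2 and 3

### A. Construction of the Estimators

Fix a legible profile $\phi$. On the complete graph, we take $r=\lambda$, which is a Perron eigenvector of $J$. Given any sequence $y$ of observations and any channel, form $\hat\psi_n$ and $\hat\beta_n$ as in Section III, and put
$$u_n=\hat\beta_n-\beta^*,\qquad\varepsilon_n=u_{1,n}/r_1,\qquad G_n=\sum_{k=1}^nk^{-1/2}u_{1,k}.$$
For an integer $K\ge2$ and a sequence $\omega_n\to0$ chosen below, we impose the following conditions for all $n\ge K$:

- **(C1)** $\|u_n\|\le K\omega_n$.
- **(C2)** $\big\|\sum_{k=1}^nk^{-1/2}(\hat\psi_k-F(\hat\beta_k))\big\|\le K(\log n)^{2/3}$.
- **(C3)** If $\sigma\ge\frac34$, and either there is coexistence or $\mathcal G$ is complete: $|\varepsilon_n|\ge n^{-1/4}/K$ and $\|u_n-\varepsilon_nr\|\le K\omega_n|\varepsilon_n|$.
- **(C4)** Under consensus: $(1-2\beta_1^*)G_n\ge1$.
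- **(C5)** Under consensus with $\sigma<\frac34$: $\|u_n\|\le Kn^{\sigma-1}\log n$ and $K^{-1}\le|G_n|/\sum_{k=1}^nk^{\sigma-3/2}\le K$.

Let $E_{\phi,K}$ be the set of $y$ that satisfy these conditions for some channel with $a_v,c_v,1-a_v-c_v\ge1/K$ for all $v$. It is the projection of a compact set, so it is closed in the product topology. Let $E_\phi=\bigcup_KE_{\phi,K}$.

We now choose $\omega_n$ so that $\mathbb P_{\phi,a,c}(E_\phi)=1$ for every channel. Wherever (C3) applies, Lemma 1 gives $\liminf_n n^{1/4}|x_{1,n}|>0$. We also have $r_1x_n/x_{1,n}\to r$ there. Under coexistence, this is again Lemma 1. Under consensus at $\mathbf 0$ on the complete graph, it follows from (11), because $p_{v,k}/p_{1,k}\to\gamma_v/\gamma_1=\lambda_v/\lambda_1$. Consensus at $\mathbf 1$ is symmetric.

Any sequence that tends to zero *a.s.* is eventually dominated *a.s.* by a deterministic null sequence, by the Borel-Cantelli lemma. There are finitely many profiles, and the law of $x_n$ does not involve the channel. So we may choose a single null sequence $\omega_n\ge n^{-1/8}$ that eventually dominates $\|x_n\|$ and, where (C3) applies, $\|r_1x_n/x_{1,n}-r\|$. Lemmas 1 and 2 now show that *a.s.* the true channel satisfies (C1)–(C5) for some $K$. For (C4) and (C5), we use $G_n=\sum_{k\le n}k^{-1/2}x_{1,k}+O((\log n)^{2/3})$.

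Suppose that, within some class of legible profiles, $E_\phi\cap E_{\tilde\phi}=\emptyset$ whenever $\tau(\phi)\ne\tau(\tilde\phi)$. Then $\tau$ is learnable on that class, by the following argument in the spirit of [13]. Enumerate the pairs $(\phi,K)$. Output $\tau(\phi)$ for the first pair such that $E_{\phi,K}$ contains an extension of the observations so far, and output anything if there is none. A closed set that does not contain $Y$ is ruled out in finite time. So the estimator settles on the first set containing $Y$, which has the correct value of $\tau$.

It remains to prove disjointness. Suppose $y\in E_\phi\cap E_{\tilde\phi}$, witnessed by channels $(a,c)$ and $(\tilde a,\tilde c)$. By (C1), both $a_v+c_v\beta_v^*$ and $\tilde a_v+\tilde c_v\tilde\beta_v^*$ equal the limiting frequency of $y_v$. Therefore,
$$c_vu_{v,n}=\tilde c_v\tilde u_{v,n}\quad\text{for all }v,n.\tag{22}$$
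Define
$$H_{v,k}=c_v\big[F_v(\beta^*+u_k)-\beta_v^*\big]-\tilde c_v\big[\tilde F_v(\tilde\beta^*+\tilde u_k)-\tilde\beta_v^*\big].$$
Multiplying the two instances of (C2) by $c_v$ and $\tilde c_v$ and subtracting gives
$$\sum_{k=1}^nk^{-1/2}H_{v,k}=O((\log n)^{2/3}).\tag{23}$$
If (C3) applies to both profiles, then (22) gives a constant $t>0$ such that
$$\varepsilon_n=t\tilde\varepsilon_n,\qquad\tilde c_v\tilde r_v=t\,c_vr_v\quad\text{for all }v.\tag{24}$$

### B. Proof of Theorem 2

If $\phi$ is not legible, take matched channels for $\phi$ and $\mathbf 1-\phi$. Equivalence follows from Theorem 1 under consensus, and from Proposition 1 under coexistence.

Let $\phi$ be legible and $\tilde\phi=\mathbf 1-\phi$. Under consensus, (C4) gives $G_n$ and $\tilde G_n$ opposite signs, which contradicts (22).

Under coexistence, we may take $\tilde r=r$. Then (22) and (24) give $\tilde c=tc$ and $\tilde u_k=u_k/t$. Since $\tilde f_v(1-\mu)=1-f_v(\mu)$, the two response functions have equal first derivatives and opposite second derivatives at their equilibria. The linear terms of $H_{v,k}$ cancel exactly, which leaves
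$$H_{v,k}=\frac{c_v}2\Big(1+\frac1t\Big)f_v''(\mu_v^*)\,(Wr)_v^2\,\varepsilon_k^2\,(1+o(1)).$$
Here $f_v''(\mu_v^*)\ne0$ and $\varepsilon_k^2\ge k^{-1/2}/K^2$. So the sum in (23) is at least of order $\log n$ in absolute value, a contradiction. ∎

### C. Proof of Theorem 3

**Part 1:** On the complete graph, $\rho(\operatorname{diag}(\lambda)W)$ is the average of the $\lambda_v$. Hence $\rho(DF(\mathbf 0))=\gamma\Phi+(1-\Phi)/\gamma$, which is at most $1$ exactly when $\Phi\le\frac1{\gamma+1}$. Consensus at $\mathbf 1$ is symmetric.

Otherwise, as found in [1] and verified by substitution, $\mu_v^*=\frac{(\gamma+1)\Phi-1}{\gamma-1}$. Then $\lambda_v=\gamma/((\gamma+1)\Phi)^2$ if $\phi_v=1$, and $\lambda_v=\gamma/((\gamma+1)(1-\Phi))^2$ if $\phi_v=0$. Averaging gives (8).

**Part 2:** Solving $\sigma\ge\frac34$ in the two branches of (8) gives the two inequalities in (9). Each of them holds automatically in the other branch.

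Let $\phi\ne\tilde\phi$ have $\sigma,\tilde\sigma\ge\frac34$, and suppose $y\in E_\phi\cap E_{\tilde\phi}$. If both profiles are unanimous, they are opposites, and Subsection B applies. Otherwise, assume that $\phi$ is not unanimous. There are agents $i,v$ with $(\phi_i,\phi_v)=(0,1)$ and $(\tilde\phi_i,\tilde\phi_v)\ne(0,1)$, since otherwise $\tilde\phi=\phi$.

Put $\chi_v=f_v''(\mu_v^*)/(2\lambda_v)$. Within one profile, this quantity depends only on the agent's opinion. It is positive for opinion $0$ and negative for opinion $1$. Thus $\chi_i-\chi_v>0$ and $\tilde\chi_i-\tilde\chi_v\le0$.

Let $\delta_k$ and $\tilde\delta_k$ be the averages of the coordinates of $u_k$ and $\tilde u_k$. By (C3) and (24), both have absolute value of order $|\varepsilon_k|$. Using (24) with $r=\lambda$ and $\tilde r=\tilde\lambda$, we obtain
$$\frac{H_{v,k}}{c_v\lambda_v}=\delta_k-t\tilde\delta_k+\chi_v\delta_k^2-t\tilde\chi_v\tilde\delta_k^2+O(|\varepsilon_k|^3).$$
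The linear terms are the same for all agents. Consequently,
$$\frac{H_{i,k}}{c_i\lambda_i}-\frac{H_{v,k}}{c_v\lambda_v}\ge(\chi_i-\chi_v)\delta_k^2-O(|\varepsilon_k|^3).$$
For large $k$, the right side is at least a positive multiple of $k^{-1/2}$. This contradicts (23).

**Part 3:** Let $\phi,\tilde\phi$ be legible, and suppose $y\in E_\phi\cap E_{\tilde\phi}$. We show that $\Phi=\tilde\Phi$. If both exponents are at least $\frac34$, then $\phi=\tilde\phi$ by the proof of Part 2. If exactly one is, then (C3) and the first bound in (C5) contradict (22). If neither is, both profiles lead to consensus. By (22), condition (C4) forces the same consensus value, and (C5) forces $\sigma=\tilde\sigma$. Then (8) gives $\Phi=\tilde\Phi$.

**Part 4:** This is case (ii) of Proposition 1. ∎

## Appendix F: Proof of Corollary 1

The row sums of $J$ are the $\lambda_v$, so $\min_v\lambda_v\le\sigma\le\max_v\lambda_v$. Since $\lambda_v\ge1/\gamma$, the first claim follows.

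Let $\gamma>\frac43\Delta^2$, and note that $\Delta\ge2$. A unanimous profile leads to consensus with $\sigma=1/\gamma<\frac12$. For any other profile, both $DF(\mathbf 0)$ and $DF(\mathbf 1)$ have a diagonal entry of at least $\gamma/\Delta>1$, so there is coexistence.

If $\phi_v=1$, the self-loop gives $\mu_v^*\ge\beta_v^*/\Delta=f_v(\mu_v^*)/\Delta$. This means that $1+(\gamma-1)\mu_v^*\ge\gamma/\Delta$, and hence
$$\lambda_v=\frac{\gamma}{(1+(\gamma-1)\mu_v^*)^2}\le\frac{\Delta^2}\gamma<\frac34.$$
The case $\phi_v=0$ is symmetric. So no profile is legible, and Theorem 2 applies. ∎
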